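# ON THE STEP SIZES OF THE GENERAL FIRST ORDER PRIMAL-DUAL ALGORITHM FOR THE NEAREST CORRELATION MATRIX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Han observed that the general first order primal-dual algorithm computes nearest correlation matrices with step sizes that their theory excludes. We ask why such steps can work and how long they can be. For an $n\times n$ Gaussian data matrix, we prove that with probability tending to one, arbitrary fixed step sizes give convergence from every starting point, provided that the extrapolation parameter is at least $-1$. We show that the solution has rank $(c+o(1))n^{7/10}$, with $c$ explicit, and that the sharp bound on the dual step for local stability is the worst-case bound multiplied by $n/\mathrm{rank}$. The best asymptotic cost is $\Theta(n^{1/10})$ iterations per digit, against $\Theta(n^{1/4})$ for parameters valid on all problems. A redundant trace constraint reduces it to $O(1)$.

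## 1. Introduction

Consider the nearest correlation matrix problem in the saddle point form

$$\min_{X\succeq0}\max_{y\in\mathbb R^n}\ \tfrac12\|X-C\|_F^2-\langle y,\operatorname{diag}X-\mathbf 1\rangle,\tag{1}$$

where $C$ is a symmetric $n\times n$ matrix. Its strong convexity modulus and the norm of its coupling operator both equal one. The primal-dual algorithm of Chambolle and Pock [4], with proximal parameters $r,s$ and extrapolation parameter $\tau$, takes the form

$$\begin{aligned}X^{k+1}&=(1+r)^{-1}\big(C+\operatorname{Diag}y^k+rX^k\big)_+,\\ y^{k+1}&=y^k-s^{-1}\big(\operatorname{diag}[(1+\tau)X^{k+1}-\tau X^k]-\mathbf 1\big),\end{aligned}\tag{2}$$

where $(\cdot)_+$ is the projection onto the positive semidefinite cone.

Wang and Han [18] proved convergence for any real $\tau$ when $r(s-2(1-\tau)^2)>\tau^2$. In their test on (1), the best of five choices was $(r,s,\tau)=(2,0.2,1.2)$, which violates this condition, and they suggested that the condition may not be tight. However, no sharper condition on the modulus and the operator norm can cover that choice. A scalar quadratic problem with the same two constants diverges whenever

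$$s<\gamma(r,\tau):=\max\Big\{\frac{1+2\tau}{4r+2},\,-\tau\Big\}\tag{3}$$

(see Remark 1), and $\gamma(2,1.2)=0.34$. An explanation must therefore involve the data. The related work falls into three groups.

1. *Step sizes valid for all problems.* For a coupling of norm one, [2] proved convergence when $\tau>1/2$ and $4rs>1+2\tau$, and [17] treated $0<\tau\le1/2$. For $\tau=1$, [13] obtained a tight condition that takes strong convexity into account. All such results are subject to (3).

2. *Local linear convergence.* Rates were derived by linearization in [12] for partly smooth problems and in [11] for semidefinite programs, within worst-case step size ranges. For (1), Higham's alternating projections [9] are a dual gradient method [14], namely (2) with $(r,s,\tau)=(0,1,0)$. Qi and Sun [16] proved that the generalized dual Hessian is positive definite at the solution. These results do not give the dependence of the rate on $n$.

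3. *Random data.* Hansen [7] found limits for the size of the correction and for the recovery error when a noisy matrix is projected onto the correlation matrices. For a random *linear* objective, Hastings [8] predicted an optimal rank of order $n^{2/5}$, and [15] built nearly optimal points from the top eigenvectors. See [20] for recent work on the rank of random semidefinite programs. Our comparison of the diagonal constraints with a single trace constraint comes from this literature.

Our purpose is to determine which parameters work for (1) on typical data, and how fast they can be. Since [18] does not describe its test matrices, we take independent $N(0,\sigma^2)$ entries above the diagonal. Put

$$\kappa=\sigma\sqrt n,\qquad \Lambda=(15\pi/4)^{2/5}\kappa^{3/5},\qquad p=\frac5{2\Lambda}\approx0.932\,\kappa^{-3/5}.\tag{4}$$

We prove that the following hold with probability tending to one.

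- The solution has rank $(1+o(1))np$.
- For fixed $r$ and $\tau\ge-1$, the iteration converges from every starting point if $s\ge K\kappa^{-3/10}$, where $K$ is a constant. This covers all five choices in [18] and follows from a deterministic theorem.
- For fixed $r$ and any fixed real $\tau$, the threshold for local stability is $s=(1+o(1))\,p\,\gamma(r,\tau)$.

We also determine the asymptotic number of iterations per digit.

| Parameters | Iterations per digit | For fixed $\sigma$ |
|---|---|---|
| Any fixed triple, including Higham's method | $\Theta(\kappa)$ | $\Theta(n^{1/2})$ |
| Best triple valid for all problems | $\Theta(\kappa^{1/2})$ | $\Theta(n^{1/4})$ |
| Best triple | $\Theta(\kappa^{1/5})$ | $\Theta(n^{1/10})$ |
| Suitable triple, with $\operatorname{tr}X=n$ imposed | $O(1)$ | $O(1)$ |

Section 2 collects properties of the solution, and Section 3 states and linearizes the algorithm. Section 4 proves the deterministic global convergence theorem. Section 5 describes the solution for random data, and Section 6 derives the threshold and the rates. Section 7 treats the trace constraint, and Section 8 concludes.

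## 2. Preliminaries

### 2.1. Notations and definitions

We write $\|\cdot\|$ for the Euclidean or operator norm, and $1_J(Y)$ for the spectral projection of a symmetric matrix $Y$ on an interval $J$. For a vector $h$, we put $H=\operatorname{Diag}h$. The Hadamard product satisfies $h^\top(Y\circ Y')h=\operatorname{tr}(YHY'H)$, so it is monotone in each factor on positive semidefinite matrices.

By Slater's condition, (1) has a saddle point $(X^*,y^*)$. Saddle points are characterized by

$$Z:=C+\operatorname{Diag}y^*=X^*-S^*,\quad X^*,S^*\succeq0,\quad X^*S^*=0,\quad \operatorname{diag}X^*=\mathbf 1.\tag{5}$$

Thus $X^*=Z_+$. Lemma 2.2 below shows that $y^*$ is unique.

**Definition 2.1.** The *coherence* of $C$ is

$$\alpha(C)=\inf_{\ell>0}\max\Big\{\ell^{-1},\ \max_a\big(1_{[-\ell,\infty)}(Z)\big)_{aa}\Big\}.$$

It is small when $S^*$ is large outside a subspace that is nearly orthogonal to every coordinate axis.

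### 2.2. The solution and its properties

**Lemma 2.2.** *We have $\|X^*\|\le1+2\|C\|$ and $\|y^*\|_\infty\le(1+2\|C\|)^{3/2}$. If $(X',S',y',Z')$ satisfies (5) for another matrix $C'$, then*

$$\|y^*-y'\|\le(\|Z\|+\|Z'\|)^{1/2}\,\|C-C'\|_F.\tag{6}$$

*Proof.* Write $X=X^*$. Since $Z_{aa}\le X_{aa}=1$, we have $y_a^*\le1+\|C\|$, and so $\|X\|=\lambda_{\max}(Z)\le1+2\|C\|$. From $ZX=X^2$ and $(X^2)_{aa}\le\|X\|$, we get

$$y^*_a=(X^2)_{aa}-(CX)_{aa}\ge-\|C\|\,\|X\|^{1/2}.$$

This proves the first two bounds.

Next, let $\Delta=C-C'$, $E=X-X'$ and $h=y^*-y'$, so that $E-\Delta=H+S^*-S'$. As $\operatorname{diag}E=0$, we have $\langle E-\Delta,E\rangle\le-\langle S',X\rangle$. Hence

$$\|E-\Delta\|_F^2+\langle S',X\rangle\le\|\Delta\|_F^2 .$$

Moreover, $HX^{1/2}=(E-\Delta)X^{1/2}+S'X^{1/2}$, and $\|HX^{1/2}\|_F=\|h\|$ because $\operatorname{diag}X=\mathbf 1$. Therefore

$$\|h\|\le\|X\|^{1/2}\|E-\Delta\|_F+\|S'\|^{1/2}\langle S',X\rangle^{1/2},$$

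and the Cauchy–Schwarz inequality gives (6). □

**Lemma 2.3.** *The matrix $Z$ is nonsingular for almost every choice of the off-diagonal entries of $C$.*

*Proof.* By diagonal scaling, the correlation matrices of rank $j$ have dimension $n$ less than the positive semidefinite matrices of rank $j$, that is, $nj-j(j-1)/2-n$. Given such an $X$, the matrices $S\succeq0$ with $XS=0$ and rank less than $n-j$ have dimension at most $(n-j)(n-j+1)/2-1$. So the singular matrices $Z$ in (5) form a semialgebraic set of dimension at most $n(n-1)/2-1$. Finally, $C$ and $Z$ agree off the diagonal. □

### 2.3. Tangent space and dual Hessian

Suppose that $Z$ is nonsingular, with eigenvalues $\lambda_1\ge\dots\ge\lambda_R>0>\lambda_{R+1}\ge\dots\ge\lambda_n$. Let $P=1_{(0,\infty)}(Z)$ and

$$\mathcal T=\{E=E^\top:(I-P)E(I-P)=0\}.$$

Let $A:\mathcal T\to\mathbb R^n$ be the restriction of $\operatorname{diag}$. Let $B:\mathcal T\to\mathcal T$ multiply the $(i,j)$ entry, in the eigenbasis of $Z$, by

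$$c_{ij}=c_{ji}=\begin{cases}1,& i,j\le R,\\ 1+|\lambda_j|/\lambda_i,& i\le R<j.\end{cases}$$

Then $B\succeq I$, $\|A\|\le1$, $A^*\mathbf 1=P$ and $BP=P$. For complex $t$ with $\operatorname{Re}t\ge0$, define

$$V_t=A(B+t)^{-1}A^*,\qquad V=V_0,\qquad v=\lambda_{\min}(V).$$

The matrix $V$ is the dual Hessian of [16]. Let $\tilde H$ denote $H$ in the eigenbasis of $Z$. Since $1/c_{ij}\ge((\lambda_i)_++(\lambda_j)_+)/(2\|Z\|)$, we have

$$h^\top Vh=\sum_{\min(i,j)\le R}\frac{\tilde H_{ij}^2}{c_{ij}}\ \ge\ \frac{\operatorname{tr}(X^*H^2)}{\|Z\|}=\frac{\|h\|^2}{\|Z\|}.\tag{7}$$

In particular, $A$ is surjective.

## 3. The general primal-dual algorithm

**Algorithm 1.** Choose $r\ge0$, $s>0$, $\tau\in\mathbb R$, a symmetric matrix $X^0$ and a vector $y^0$. For $k=0,1,2,\dots$, compute $(X^{k+1},y^{k+1})$ by (2).

Suppose that $Z$ is nonsingular. At the solution, the matrix being projected is $Z+rX^*$, whose eigenvalues are $(1+r)\lambda_i$ for $i\le R$ and $\lambda_j$ for $j>R$. The projection is smooth there, and its derivative multiplies entries in the eigenbasis by the divided differences of $\lambda\mapsto\lambda_+$ (see [16]). Hence the derivative of (2) takes values in $\mathcal T\times\mathbb R^n$, and on that space it is

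$$E^+=(r+B)^{-1}(rE+A^*z),\qquad z^+=z-s^{-1}A\big((1+\tau)E^+-\tau E\big).\tag{8}$$

Let $\rho$ be the spectral radius of (8). If $\rho<1$, all runs starting near the solution converge R-linearly, with any factor larger than $\rho$. If $\rho>1$, the solution is an unstable fixed point. We measure the asymptotic number of iterations per digit by

$$N(r,s,\tau)=(1-\rho)^{-1},$$

with $N=\infty$ if $\rho\ge1$.

**Lemma 3.1.** *For $b,c>0$, let*

$$\chi_{b,c}(\zeta)=s(\zeta-1)\big((r+c)\zeta-r\big)+b\big((1+\tau)\zeta-\tau\big).$$

*If $(1+2\tau)b<2s(2r+c)$ and $-\tau b<sc$, both roots have modulus less than one. If either inequality is strictly reversed, some root has modulus greater than one.*

*Proof.* We have $\chi_{b,c}(1)=b>0$ and $\chi_{b,c}(-1)=2s(2r+c)-(1+2\tau)b$. The product of the roots is $(sr-\tau b)/(s(r+c))$. The first assertion is now the Schur–Cohn test. In the second, either there is a root below $-1$ or the product exceeds one. □

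**Remark 1.** On $\min_x\max_y\,(x^2/2-xy)$, the primal-dual algorithm is linear, with characteristic polynomial proportional to $\chi_{1,1}$. So it diverges under (3). Every triple that is valid for all problems with modulus one and coupling norm one therefore lies in

$$\mathcal S=\{(r,s,\tau):s\ge\gamma(r,\tau)\}.$$

The same polynomial governs the diagonal entries in (8) for $C=I$. Thus, outside $\mathcal S$, problem (1) itself has unstable instances.

## 4. Global convergence analysis

This section is deterministic, and $Z$ may be singular. After discarding one step, we may assume $X^0\succeq0$. Put

$$E^k=X^k-X^*,\qquad e^k=\operatorname{diag}E^k,\qquad z^k=y^k-y^*,$$

$$D_k=\|E^k\|_F^2+\langle S^*,X^k\rangle,\qquad \mathcal D_l=\sum_{k=0}^lD_k .$$

By (2) and (5), there are matrices $S^{k+1}\succeq0$ with $S^{k+1}X^{k+1}=0$ such that

$$E^{k+1}+r(E^{k+1}-E^k)-(S^{k+1}-S^*)=\operatorname{Diag}z^k,\tag{9}$$

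$$s(z^{k+1}-z^k)=-(1+\tau)e^{k+1}+\tau e^k.\tag{10}$$

The letter $K_0$ denotes constants that may depend on the run but not on $l$. We start with an energy inequality.

**Lemma 4.1.** *Let $w^k=sz^k+\tau e^k$. Then*

$$\mathcal D_l+\frac{\|w^l\|^2}{2s}\le K_0+\frac{1+2|\tau|}{2s}\sum_{k=0}^l\|e^k\|^2 .$$

*Proof.* By (10), $w^{k+1}=w^k-e^{k+1}$. Taking the inner product of (9) with $E^{k+1}$ gives

$$\begin{aligned}D_{k+1}+\frac r2\big(\|E^{k+1}\|_F^2-\|E^k\|_F^2\big)&\le\langle z^k,e^{k+1}\rangle\\&=\frac{\|w^k\|^2-\|w^{k+1}\|^2+\|e^{k+1}\|^2-2\tau\langle e^k,e^{k+1}\rangle}{2s}.\end{aligned}$$

Sum over $k<l$ and apply Young's inequality. □

The coherence does not control $\|e^k\|^2$, but it controls a truncated version. Let $\varphi(t)=\min\{t^2,|t|\}$ and $\varphi_k=\sum_a\varphi(e^k_a)$. The decomposition in the next proof is familiar from matrix completion [3].

**Lemma 4.2.** *For all $j,k\ge0$, we have $\varphi_k\le2\alpha(C)D_k$ and $\langle e^j,e^k\rangle\ge-\varphi_j-\varphi_k$.*

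*Proof.* Fix $\ell>0$, and let $Q=1_{[-\ell,\infty)}(Z)$, $Q'=I-Q$ and $q=\max_aQ_{aa}$. Since $Q'X^*=0$,

$$E^k=(QE^k+Q'E^kQ)+Q'X^kQ'.$$

Let $d$ and $d'$ be the diagonals of the two terms. For any matrix $Y$, the Cauchy–Schwarz inequality gives $\|\operatorname{diag}(QY)\|^2\le q\|QY\|_F^2$. As $QE^k$ and $Q'E^kQ$ are orthogonal components of $E^k$, it follows that $\|d\|^2\le2q\|E^k\|_F^2$. Also $d'\ge0$, and $S^*\succeq\ell Q'$ gives $\sum_ad'_a\le\langle S^*,X^k\rangle/\ell$. Since $\varphi$ is 2-Lipschitz,

$$\varphi_k\le\|d\|^2+2\sum_ad_a'\le2\max\{q,\ell^{-1}\}D_k .$$

Taking the infimum over $\ell$ proves the first assertion.

For the second, note that all entries of $e^j$ and $e^k$ are at least $-1$. If $-1\le t<0<t'$, then $|t|t'$ is at most $\varphi(t')$ when $t'\ge1$, and at most $\varphi(t)+\varphi(t')$ when $t'<1$. □

The next lemma removes the truncation. Its proof compares $S^{k+1}$ with an exponentially weighted average of the earlier slack matrices. This is a multiplier of the type introduced by Zames and Falb [19].

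**Lemma 4.3.** *Let $\tau\ge-1$, $\varepsilon=1/(2(1+r+|\tau|))$ and $\theta=\min\{s,2\}/4$. Then*

$$\sum_{k=0}^l\|e^k\|^2\le\frac{8\alpha(C)}{\theta\varepsilon}\mathcal D_l+K_0\big(1+\sqrt{\mathcal D_l}\big).$$

*Proof.* Let $\beta=1-\varepsilon$. Starting from $\hat E^0=E^0$, $\hat S^0=S^*$ and $U^0=0$, define

$$U^{k+1}=E^{k+1}-\hat E^k,\qquad \hat E^{k+1}=\hat E^k+\varepsilon U^{k+1},$$

$$W^{k+1}=S^{k+1}-\hat S^k,\qquad \hat S^{k+1}=\hat S^k+\varepsilon W^{k+1}.$$

Then $\hat S^k\succeq0$ and $E^k=\hat E^k+\beta U^k$. Consequently $U^{k+1}-\beta U^k=E^{k+1}-E^k$ for $k\ge0$, and likewise $W^{k+1}-\beta W^k=S^{k+1}-S^k$ for $k\ge1$.

Set $g^k=\sum_{j=0}^k\omega_je^{k-j}$, where

$$\omega_0=1+\tau,\qquad \omega_j=(1-\varepsilon(1+\tau))\beta^{j-1}\quad(j\ge1).$$

These weights are nonnegative, their sum is $1/\varepsilon$, and $\omega_1\ge1/2\ge\theta$. By (10), $g^k-\beta g^{k-1}=-s(z^k-z^{k-1})$. Subtracting consecutive instances of (9) therefore shows that

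$$J^k:=U^{k+1}+r(U^{k+1}-U^k)-W^{k+1}+s^{-1}\operatorname{Diag}g^k$$

satisfies $J^k=\beta J^{k-1}$ for $k\ge1$. Hence

$$\sum_{k<l}\langle J^k,E^{k+1}\rangle\le K_0\sqrt{\mathcal D_l}.\tag{11}$$

We bound the terms on the left from below. First, $E^{k+1}=\hat E^k+U^{k+1}=\hat E^{k+1}+\beta U^{k+1}$ gives

$$\langle U^{k+1},E^{k+1}\rangle=\frac{\|\hat E^{k+1}\|_F^2-\|\hat E^k\|_F^2}{2\varepsilon}+\Big(1-\frac\varepsilon2\Big)\|U^{k+1}\|_F^2,$$

$$\langle U^{k+1}-U^k,E^{k+1}\rangle=\langle U^{k+1},\hat E^{k+1}\rangle-\langle U^k,\hat E^k\rangle+\beta\|U^{k+1}\|_F^2-\langle U^k,U^{k+1}\rangle .$$

Let $\Psi_k=\frac1{2\varepsilon}\|\hat E^k\|_F^2+r\langle U^k,\hat E^k\rangle+\frac r2\|U^k\|_F^2$, which is nonnegative since $1/\varepsilon\ge r$. By Young's inequality and $1-\varepsilon/2-r\varepsilon\ge1/2$,

$$\langle U^{k+1}+r(U^{k+1}-U^k),E^{k+1}\rangle\ge\Psi_{k+1}-\Psi_k+\tfrac12\|U^{k+1}\|_F^2 .$$

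Second,

$$-\langle W^{k+1},E^{k+1}\rangle=\langle\hat S^k,X^{k+1}\rangle+\varepsilon^{-1}\langle\hat S^{k+1}-\hat S^k,X^*\rangle,$$

and the sum of these terms over $k<l$ is nonnegative. Thus (11) yields

$$\frac s2\sum_{k=1}^l\|U^k\|_F^2+\sum_{k<l}\langle g^k,e^{k+1}\rangle\le K_0\big(1+\sqrt{\mathcal D_l}\big).\tag{12}$$

In the second sum, split $\omega_1$ as $\theta+(\omega_1-\theta)$. Since $E^{k+1}-E^{k-1}=U^{k+1}+\varepsilon U^k-\beta U^{k-1}$, the part with weight $\theta$ satisfies

$$\begin{aligned}\theta\sum_{k=1}^{l-1}\langle e^{k+1},e^{k-1}\rangle&\ge\frac\theta2\sum_{k=1}^{l-1}\big(\|e^{k+1}\|^2-\|e^{k+1}-e^{k-1}\|^2\big)\\&\ge\frac\theta2\sum_{k=2}^l\|e^k\|^2-2\theta\sum_{k=1}^l\|U^k\|_F^2 .\end{aligned}$$

By Lemma 4.2, the remaining part is at least $-2\varepsilon^{-1}\sum_{k\le l}\varphi_k\ge-4\varepsilon^{-1}\alpha(C)\mathcal D_l$. Insert both bounds in (12) and use $2\theta\le s/2$. □

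**Theorem 4.4.** *Suppose that $\tau\ge-1$ and*

$$32\,\alpha(C)\,(1+2|\tau|)(1+r+|\tau|)<s\min\{s,2\}.\tag{13}$$

*Then Algorithm 1 converges to $(X^*,y^*)$ from every starting point.*

*Proof.* Let $\eta<1$ be the ratio of the two sides of (13). Lemmas 4.1 and 4.3 give

$$\mathcal D_l+\|w^l\|^2/(2s)\le\eta\,\mathcal D_l+K_0(1+\sqrt{\mathcal D_l}).$$

So $\mathcal D_l$ and $w^l$ are bounded. Thus $X^k\to X^*$ and $y^k$ is bounded. By (9), every cluster point of $y^k$ satisfies (5), and hence equals $y^*$. □

**Remark 2.** The bound $\tau\ge-1$ cannot be lowered. If $\tau<-1$ and $s$ is small enough in terms of $r$ and $\tau$, then $\chi_{1,1}$ has a real root $\zeta>1$. Put $\hat y=\mathbf 1-\operatorname{diag}C$ and $\hat X=C+\operatorname{Diag}\hat y$, and take $L>\|\hat X\|$. Then

$$X^k=\hat X+L\zeta^kI,\qquad y^k=\hat y+L\zeta^k((1+r)\zeta-r)\mathbf 1$$

is an unbounded run, whatever $C$ is.

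## 5. The solution for random data

**Assumption 1.** The entries $C_{ab}$, $a<b$, are independent $N(0,\sigma^2)$ variables. For a fixed $\delta>0$, we have $\sigma\le1/\delta$ and $\kappa=\sigma\sqrt n\ge n^\delta$.

From now on, "w.h.p." means with probability tending to one as $n\to\infty$. The letter $K$ denotes constants depending only on $\delta$ and on parameters declared fixed.

A change of $\operatorname{diag}C$ only translates $y^*$ and $y^k$. We may therefore take independent $N(0,2\sigma^2)$ diagonal entries, so that the law of $C$ is orthogonally invariant. Let $\nu(\ell)$ be the number of eigenvalues of $C$ above $2\kappa-\ell$. We use four known facts.

- **(F1)** By eigenvalue rigidity [6, Theorem 2.2], w.h.p. $\|C\|\le\kappa(2+n^{-1/2})$ and, for all $\ell$,
$$\Big|\nu(\ell)-\frac n{2\pi}\int_{2-\ell/\kappa}^{\infty}\sqrt{(4-x^2)_+}\,dx\Big|\le n^{1/10}.$$
- **(F2)** If $f$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb P(|f(C)-\mathbb Ef(C)|>u)\le2e^{-u^2/(4\sigma^2L^2)}$ [5].
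- **(F3)** W.h.p., an $n\times\lfloor n/4\rfloor$ standard Gaussian matrix has least singular value at least $\sqrt n/3$ [5].
- **(F4)** A polynomial $f$ of degree at most four in Gaussian variables satisfies $\mathbb Ef^4\le K(\mathbb Ef^2)^2$ [10].

The constants in (4) satisfy $p=\frac2{3\pi}(\Lambda/\kappa)^{3/2}$ and $np\ge n^{7/10}/K$. So (F1) gives

$$\nu(u\Lambda)=(u^{3/2}+o(1))np\ \ \text{for bounded }u\ge0,\qquad \nu(u\Lambda)\le2np\,u^{3/2}\ \ \text{for }u\ge1.\tag{14}$$

We first show that the multiplier is almost constant across coordinates.

**Lemma 5.1.** *Under Assumption 1, w.h.p.*

$$Z=C-(2\kappa-\Lambda)I+\Xi,\qquad\|\Xi\|=o(\Lambda).$$

*Proof.* Suppose that the set $\mathcal G=\{C:\|Z\|\le L\}$ has probability tending to one. By (6), $y_1^*$ is $\sqrt{2L}$-Lipschitz on $\mathcal G$. Extend it to a function $f$ on all symmetric matrices with the same Lipschitz constant, and put $t=-\mathbb Ef(C)$.

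Both $\mathcal G$ and the law of $C$ are invariant under simultaneous permutations of rows and columns, and these permute the entries of $y^*$. Hence (F2) gives

$$\mathbb P\big(C\in\mathcal G,\ \|y^*+t\mathbf 1\|_\infty>u\big)\le2n\,e^{-u^2/(8\sigma^2L)}.$$

Therefore, w.h.p.,

$$\|Z-(C-tI)\|\le K\sqrt{L\log n}.\tag{15}$$

By Lemma 2.2 and (F1), we may first take $L=K\kappa^{3/2}$, and the right side of (15) is then $o(\kappa)$. Since $0<\lambda_{\max}(Z)\le1+2\|C\|$, this forces $|t|\le K\kappa$, and so $\|Z\|\le K\kappa$ w.h.p. We may thus repeat the argument with $L=K\kappa$. For the new value of $t$, the right side of (15) is $o(\Lambda)$.

It remains to locate $t$. For fixed $u>0$, (F1), (14) and $p\Lambda=5/2$ give

$$\operatorname{tr}\big(C-(2\kappa-u\Lambda)I\big)_+=\int_{-\infty}^{u\Lambda}\nu(\ell)\,d\ell=(u^{5/2}+o(1))n.$$

The map $Y\mapsto\operatorname{tr}Y_+$ is monotone, and $\operatorname{tr}Z_+=n$. Hence $2\kappa-t=(1+o(1))\Lambda$. □

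Let $\Pi_m$ be the projection onto the top $m$ eigenvectors of $C$.

**Lemma 5.2.** *There are random variables $\Upsilon_{m,m'}\ge0$ with $\mathbb E\Upsilon_{m,m'}\le Kn^{-5/4}\sqrt{mm'}$ such that w.h.p., for all $\sqrt n\le m,m'\le n$ and all unit vectors $h\perp\mathbf 1$,*

$$\max_a(\Pi_m)_{aa}\le\frac{18m}n,\qquad h^\top(\Pi_m\circ\Pi_{m'})h\le\frac{Kmm'}{n^2}+\Upsilon_{m,m'}.$$

*Proof.* By orthogonal invariance, we may realize $\Pi_m$ as the projection onto the range of $G_m$, the first $m$ columns of an $n\times n$ standard Gaussian matrix $G$. By (F3), w.h.p. $\Pi_m\preceq\frac9nG_mG_m^\top$ for all $m\le n/4$. By the $\chi^2$ tail bound, w.h.p. every row of $G_m$ has squared norm at most $2m$, for all $m\ge\sqrt n$. This proves the first inequality, which is trivial for $m>n/4$.

If $m'>n/4$, the second inequality follows from $\Pi_m\circ\Pi_{m'}\preceq\Pi_m\circ I$, with $\Upsilon_{m,m'}=0$. The case $m>n/4$ is symmetric. Otherwise put $d=mm'\ge n$ and

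$$\xi_a=(G_{ai}G_{aj}-I_{ij})_{i\le m,\,j\le m'}\in\mathbb R^d.$$

These vectors are independent and centered, with a common covariance $\Sigma\preceq2I$. On the event above, $\|\xi_a\|^2\le9d$. Let $\Gamma$ be their Gram matrix with the diagonal set to zero. Since $\sum_ah_a=0$,

$$h^\top(\Pi_m\circ\Pi_{m'})h\le\frac{81}{n^2}\|G_m^\top HG_{m'}\|_F^2=\frac{81}{n^2}\Big\|\sum_ah_a\xi_a\Big\|^2\le\frac{81}{n^2}(9d+\|\Gamma\|).$$

In the expansion of $\mathbb E\operatorname{tr}\Gamma^4$, each term with four distinct indices equals $\operatorname{tr}\Sigma^4\le16d$. There are at most $2n^3$ other nonzero terms. By Hölder's inequality and (F4), each is at most $\mathbb E\Gamma_{12}^4\le K(\operatorname{tr}\Sigma^2)^2\le Kd^2$. Hence $\mathbb E\|\Gamma\|\le Kn^{3/4}\sqrt d$, and we take $\Upsilon_{m,m'}=81\|\Gamma\|/n^2$. □

**Theorem 5.3.** *Under Assumption 1, w.h.p. $Z$ is nonsingular and the following hold.*

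1. *$\operatorname{rank}X^*=(1+o(1))np$ and $\alpha(C)\le Kp$.*
2. *$v\ge1/(K\kappa)$, and $h^\top Vh\le K\|h\|^2/\kappa$ for all $h\perp\mathbf 1$. In particular, $v=\Theta(1/\kappa)$.*
3. *Uniformly for $\operatorname{Re}t\ge0$ and $|t|\le2\kappa^{1/5}$,*
$$\Big\|(1+t)V_t-\frac pn\mathbf 1\mathbf 1^\top\Big\|=o(p).\tag{16}$$

*Proof.* Nonsingularity is Lemma 2.3. The rank follows from Lemma 5.1, Weyl's inequality and (14). The lower bound on $v$ follows from (7) and Lemma 5.1.

The perturbation $\Xi$ depends on $C$, so we compare $Z$ with a function of $C$ alone. Let

$$F=\Lambda\big((2\kappa+2\Lambda)I-C\big)^{-1},\qquad Q=1_{[-\Lambda,\infty)}(Z).$$

W.h.p. we have $0\prec F\preceq I$, $\lambda_1\le2\Lambda$ and $\|\Xi\|\le\Lambda/2$. The identity $\Lambda F^{-1}=3\Lambda I-Z+\Xi$ then gives $\|F^{-1}Q\|\le5$ and $3\Lambda I-Z\succeq\frac12\Lambda F^{-1}$. Consequently

$$P\preceq Q\preceq25F^2,\qquad \Lambda(3\Lambda I-Z)^{-1}\preceq2F.\tag{17}$$

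For $0<u<1$, at most $\nu(\Lambda/u)$ eigenvalues of $F$ exceed $u$. By (14), this number is at most $m(u):=\min\{n,\lfloor2np\,u^{-3/2}\rfloor\}$, and $m(u)\ge\sqrt n$ for large $n$. Therefore

$$F\preceq\int_0^1\Pi_{m(u)}\,du,\qquad F^2\preceq\int_0^12u\,\Pi_{m(u)}\,du.\tag{18}$$

Direct integration gives

$$\int_0^1\frac{m(u)}n\,du\le Kp^{2/3},\qquad\int_0^1\frac{u\,m(u)}n\,du\le Kp,\qquad\int_0^1\sqrt{m(u)}\,du\le K\sqrt{np}.$$

By (17), (18) and Lemma 5.2, $\max_aQ_{aa}\le Kp$. Taking $\ell=\Lambda$ in Definition 2.1 proves $\alpha(C)\le Kp$.

For $i\le R$ and every $j$, we have $1/c_{ij}\le3\Lambda/(3\Lambda-\lambda_j)$. The identity in (7), together with (17), gives

$$V\preceq6\,P\circ\big(\Lambda(3\Lambda I-Z)^{-1}\big)\preceq300\,F^2\circ F.$$

Now apply (18) and Lemma 5.2. For all unit $h\perp\mathbf 1$, we obtain $h^\top Vh\le Kp^{5/3}+\Upsilon$, where $\Upsilon\ge0$ does not depend on $h$ and $\mathbb E\Upsilon\le Kn^{-1/4}p$. Here $p^{5/3}\le K/\kappa$ and $n^{-1/4}p\le Kn^{-1/20}/\kappa$. Markov's inequality completes the proof of assertion 2.

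For assertion 3, let $h_0=\mathbf 1/\sqrt n$. Since $A^*\mathbf 1=P=BP$, we have $(1+t)V_th_0=Vh_0$ and $h_0^\top Vh_0=R/n=(1+o(1))p$. Let $h,h'\perp\mathbf 1$ be real unit vectors. The Cauchy–Schwarz inequality, assertion 2 and $|c_{ij}+t|\ge c_{ij}$ give

$$|h^\top Vh_0|\le K\sqrt{p/\kappa},\qquad|(1+t)h^\top V_th'|\le K|1+t|/\kappa .$$

Both bounds are $O(\kappa^{-4/5})=o(p)$, which proves (16). □

Thus the dual Hessian has one eigenvalue near $p$, and all its other eigenvalues are of order $1/\kappa$.

## 6. Convergence rate

### 6.1. Spectrum of the linearized iteration

The next lemma holds for any iteration (8) with $B\succeq I$ and $A$ surjective. Its reduction to a scalar quadratic is standard for linear saddle point systems; see, e.g., [1].

**Lemma 6.1.**

1. *If $(1+2\tau)\|V_{2r}\|<2s$ and $-\tau\|V\|<s$, then $\rho<1$.*
2. *If $2(1+|\tau|)\|V_r\|<s$ and $-2\tau\|V\|\le s$, then $N\le\max\{4(1+r+|\tau|),\,2s/v\}$.*
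3. *If $BE=E$ and $AE=0$ for some $E\ne0$, then $N\ge1+r$. If in addition $-4\tau v\le s$, then $N\ge s/(8v)$.*

*Proof.* An eigenvector $(E,z)$ with eigenvalue $\zeta$ satisfies

$$\big(\zeta(r+B)-r\big)E=A^*z,\qquad s(\zeta-1)z=-\big((1+\tau)\zeta-\tau\big)AE.\tag{19}$$

Since $A^*$ is injective, $E\neq0$, and we normalize $\|E\|_F=1$. Also $\zeta\ne1$, for otherwise $AE=0$ and $\langle E,BE\rangle=0$. Eliminating $z$ shows that $\chi_{b,c}(\zeta)=0$, where $c=\langle E,BE\rangle\ge1$ and $b=\|AE\|^2$. Moreover,

$$b\le\|V_t\|(c+t)\qquad(t\ge0).\tag{20}$$

If $b=0$, then $\zeta=r/(r+c)$. Otherwise Lemma 3.1 applies, and assertion 1 follows from (20).

For $0\le\varepsilon\le1/(2(1+r))$, we have $B/2\preceq(1-\varepsilon)B-r\varepsilon\preceq B$. In this range, $1-\varepsilon$ is an eigenvalue exactly when the symmetric matrix

$$M(\varepsilon)=(1-(1+\tau)\varepsilon)\,A\big((1-\varepsilon)B-r\varepsilon\big)^{-1}A^*-s\varepsilon I$$

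is singular. Under the hypotheses of assertion 2, we have $-\tau b\le sc/2$, and we consider four cases.

- If $\zeta$ is not real, then $|\zeta|^2=\frac{sr-\tau b}{s(r+c)}\le\frac{r+1/2}{r+1}$. So $1-|\zeta|\ge1/(4(1+r))$.
- If $\zeta>1$, then $\chi_{b,c}(\zeta)=(\zeta-1)[s((r+c)\zeta-r)+(1+\tau)b]+b>0$, which is impossible.
- If $\zeta\le-1/2$, then $\chi_{b,c}(\zeta)=0$ gives $s(r+c)\le2(1+|\tau|)b$. This contradicts (20) with $t=r$.
- If $\zeta=1-\varepsilon$ with $0<\varepsilon\le1/(2(1+r+|\tau|))$, then $M(\varepsilon)\succeq(v/2-s\varepsilon)I$. So $\varepsilon\ge v/(2s)$.

Every other real $\zeta$ has $1-|\zeta|\ge1/(2(1+r+|\tau|))$. This proves assertion 2.

In assertion 3, $(E,0)$ has eigenvalue $r/(1+r)$, so $N\ge1+r$. Let $\varepsilon_0=4v/s$. If $\varepsilon_0>1/(2(1+r))$, then $N\ge1+r>s/(8v)$. Otherwise $M(0)\succ0$, while

$$\lambda_{\min}(M(\varepsilon_0))\le2v\big(1+(-\tau)_+\varepsilon_0\big)-s\varepsilon_0\le0 .$$

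So there is an eigenvalue in $[1-\varepsilon_0,1)$, and $N\ge s/(4v)$. □

From here on we work on the events of Theorem 5.3, where the $o(1)$ terms can be taken deterministic. We may therefore argue along arbitrary sequences of matrices from these events. For large $n$ we have $R(R+1)/2>n$, so some nonzero $E=PEP$ has zero diagonal. Thus the first hypothesis of Lemma 6.1(3) holds.

**Lemma 6.2.** *Let $r\le\kappa^{1/5}$ and $\rho\le1$. There is an analytic function $\mu$ on the disc $|w|<1$, with $\mu=(1+o(1))p$ uniformly, such that*

$$f(w)=s(1-w)(1+r-rw)+\mu(w)\,w\,(1+\tau-\tau w)$$

*has no zero in the disc. Moreover, for large $n$,*

$$s(1+r)\ge p(1+|\tau|)/K.\tag{21}$$

*Proof.* Put $t=r(1-w)$. By (16), $(1+t)V_t$ has exactly one eigenvalue $\mu(w)$ within $p/2$ of $p$. It is simple, hence analytic in $w$, and it equals $(1+o(1))p$. We have $f(0)>0$. If $f(w)=0$ with $0<|w|<1$, let $z$ be an eigenvector for $\mu(w)$ and put $E=w(B+t)^{-1}A^*z$. Then (19) holds with $\zeta=1/w$, contrary to $\rho\le1$.

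If (21) fails, then $s(1+r)/(p(1+|\tau|))\to0$ along some sequence with $n\to\infty$. Along a subsequence, $f/(p(1+|\tau|))$ converges uniformly to $w(b_1-b_2w)$, where $|b_1-b_2|+|b_2|=1$. This limit vanishes at $0$ but not identically, which contradicts Hurwitz's theorem. □

### 6.2. The admissible step sizes

**Theorem 6.3.** *Suppose Assumption 1 holds, and fix $r\ge0$, $\tau\in\mathbb R$ and $\eta\in(0,1)$. Then w.h.p. the following hold.*

1. *For all $s\ge(1+\eta)\,p\,\gamma(r,\tau)$, we have $\rho<1$.*
2. *For all $s\le(1-\eta)\,p\,\gamma(r,\tau)$, we have $\rho>1$.*
3. *If $\tau\ge-1$, then for all $s\ge K\kappa^{-3/10}$, Algorithm 1 converges R-linearly from every starting point.*

*Proof.* By (16), $\|V\|=(1+o(1))p$ and $\|V_{2r}\|=(1+o(1))p/(1+2r)$. So assertion 1 follows from Lemma 6.1(1).

Suppose that assertion 2 fails for infinitely many $n$. By (21), along a subsequence $s/p\to s_0$ with $0<s_0<\gamma(r,\tau)$. Then $f/p$ converges uniformly to $w^2\chi_{1,1}(1/w)$, where $\chi_{1,1}$ is formed with $s_0$ in place of $s$. By Lemma 3.1, this polynomial has a zero in the open unit disc. By Hurwitz's theorem, so does $f$ for large $n$, contrary to Lemma 6.2.

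Finally, $\alpha(C)=O(\kappa^{-3/5})$, so (13) holds for $s\ge K\kappa^{-3/10}$. Theorem 4.4 gives convergence, and assertion 1 makes it R-linear. □

### 6.3. The best rates

**Theorem 6.4.** *Under Assumption 1, w.h.p. the following hold.*

1. *For a fixed triple $(r,s,\tau)$, we have $N=\Theta(\kappa)$.*
2. *The infimum of $N$ over $\mathcal S$ is $\Theta(\kappa^{1/2})$. This order is attained at $\tau=1$, $r=\kappa^{1/2}$, $s=5/r$, which satisfies the condition of [18].*
3. *The infimum of $N$ over all $r\ge0$, $s>0$ and $\tau\in\mathbb R$ is $\Theta(\kappa^{1/5})$. For any fixed $\tau\ge0$, this order is attained at $r=\kappa^{1/5}$, $s=3(1+\tau)p/r$.*

*Proof.* All three upper bounds follow from Lemma 6.1(2) and $v=\Theta(1/\kappa)$. To verify its hypotheses, use (16) in assertions 1 and 3, and $\|V_r\|\le1/(1+r)$ in assertion 2.

Lemma 6.1(3) gives the lower bound in assertion 1. It also gives

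$$N^2\ge\frac{s(1+r)}{8v}\qquad\text{whenever }-4\tau v\le s.\tag{22}$$

On $\mathcal S$ we have $-\tau\le s$, so (22) applies for large $n$. We also have

$$1=(1+2\tau)-2\tau\le s(4r+2)+2s=4s(1+r).$$

Hence $N^2\ge1/(32v)$, which proves assertion 2.

For assertion 3, we may assume that $\rho<1$. Since $N\ge1+r$, we may also assume that $r\le\kappa^{1/5}$. Then (21) gives $|\tau|v\le Ks(1+r)v/p=O(\kappa^{-1/5})s$, so (22) applies. Using (21) again,

$$N^2\ge p/(Kv)\ge\kappa^{2/5}/K.\qquad\square$$

## 7. Trace-constrained primal-dual algorithm

The limit $\kappa^{1/5}$ is caused by the one large eigenvalue of $V$, whose eigenvector is close to the direction of $\mathbf 1$. We remove it by restricting the primal variable in (1) to $\{X\succeq0:\operatorname{tr}X=n\}$. This does not change $X^*$.

**Algorithm 2.** Start with $\operatorname{tr}X^0=n$, and replace the first line of (2) by

$$X^{k+1}=(1+r)^{-1}\big(C+\operatorname{Diag}y^k+rX^k-\theta_kI\big)_+,$$

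where $\theta_k$ is the unique number for which $\operatorname{tr}X^{k+1}=n$.

Each step still needs only one eigendecomposition. The iteration preserves $\operatorname{tr}X$ and $\mathbf 1^\top y$. On the corresponding affine space it has a fixed point $(X^*,y^*+\theta\mathbf 1)$, and we define $\rho$ and $N$ by its derivative there.

**Theorem 7.1.** *Suppose Assumption 1 holds, and fix $r\ge0$ and $\tau\in\mathbb R$. For every sufficiently large constant $L$, w.h.p. Algorithm 2 with $s=L/\kappa$ has $N=O(1)$.*

*Proof.* At the fixed point, the derivative of $\operatorname{tr}X^{k+1}$ with respect to $\theta_k$ is $-R/(1+r)\ne0$. So the iteration is smooth nearby.

For $E\in\mathcal T$, we have $\operatorname{tr}E=\langle E,P\rangle$. Since $BP=P$, the space $\mathcal T'=\{E\in\mathcal T:\langle E,P\rangle=0\}$ is invariant under $B$. In the linearized primal update, the variation of $\theta_k$ removes the component along $P$. Hence the derivative takes values in $\mathcal T'\times\mathbf 1^\perp$, and there it is (8) with $A$ and $B$ restricted to $\mathcal T'$.

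As $A^*\mathbf 1=P$, the corresponding matrices $V'_t$ satisfy

$$h^\top V'_0h=\min_{\theta\in\mathbb R}\,(h-\theta\mathbf 1)^\top V(h-\theta\mathbf 1)\qquad(h\perp\mathbf 1).$$

By Theorem 5.3(2), all eigenvalues of $V'_0$ on $\mathbf 1^\perp$ lie in $[1/(K\kappa),K/\kappa]$. Since $V'_r\preceq V'_0$, Lemma 6.1(2) applies when $L$ is large. It gives $N\le\max\{4(1+r+|\tau|),2KL\}$. □

## 8. Conclusion

For Gaussian data, the stable step sizes of the primal-dual algorithm on (1) are governed by the relative rank of the solution, which tends to zero like $\kappa^{-3/5}$. This gives a mechanism for the observation in [18]. It also lowers the best asymptotic cost per digit from $\kappa^{1/2}$ to $\kappa^{1/5}$, and to a constant once the trace is fixed.

The threshold in Theorem 6.3 and the rates in Theorems 6.4 and 7.1 are local statements. For fixed $r$ and $\tau\ge-1$, convergence from every starting point is proved for $s\ge K\kappa^{-3/10}$, and we do not know whether it persists down to order $\kappa^{-3/5}$. The probabilistic results are asymptotic in $n$ and use Gaussian entries.
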